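# A representer theorem for nonlinear ill-posed problems via $\ell_1^2-\eta\ell_2^2$ regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical representer theorem gives an $\ell_1$-minimal solution of $m$ linear equations with at most $m$ nonzero entries. It can fail for arbitrarily weak nonlinearities. We use the concave term of the $\ell_1^2-\eta\ell_2^2$ penalty to prove a nonlinear replacement.

Let $F:\ell_1\to\mathbb R^m$ be weakly closed, and let $F'$ satisfy an affine invariant Lipschitz condition with constant $K$. If $F(x)=y$ has a solution of norm at most $\rho$, then for $0<\varepsilon\le1$ it has one of norm at most $(1+\varepsilon)\rho$ with at most $m+47G\sqrt m$ nonzero entries, where $G=K\rho/\varepsilon$. For large $m$ and $G$, with $G$ at most polynomial in $m$, we determine the worst-case excess over $m$. It is of order $G\sqrt m$ if $G\ge\sqrt m$, and of order $G^2$, up to a squared logarithm, if $G\le\sqrt m$.

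The main tool bounds the support of local minimizers when the unknown is split into separately penalized summands. It also covers infinite-dimensional data with noise level $\delta$. Suppose that $F$ is weakly closed, $F'$ is Lipschitz on $\ell_1$, and the columns of $F'$ have Kolmogorov widths $O(m^{-\beta})$. For suitable parameters, the global minimizers then have residual $O(\delta)$, bounded norm and $O(\delta^{-(2+4\beta)/(1+4\beta)})$ nonzero entries. No method attains a smaller exponent on this class. Under a weak tangential cone condition, all local minimizers obey these bounds, and with further smoothness a half variation algorithm with pruning attains them in finitely many steps.

**Keywords.** Sparsity regularization, nonlinear inverse problem, $\ell_1^2-\eta\ell_2^2$ regularization, representer theorem, Kolmogorov width, half variation algorithm

## 1 Introduction

Non-convex penalties are used in inverse problems because they are expected to give sparser solutions than the $\ell_1$-norm. Li and Ding [10, 11] proposed the penalty
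$$\mathcal R_\eta(x)=\|x\|_1^2-\eta\|x\|_2^2,\qquad 0<\eta\le1,$$
whose non-convex part is a smooth quadratic. For nonlinear operators and a quadratic data term, they proved that the regularized solutions have finite support. Their result gives no bound on the size of the support, and $\ell_1$ regularization has the same qualitative property. We ask how many nonzero entries a nonlinear problem requires, and whether the concave term helps to attain that number.

We consider the operator equation
$$F(x)=y,\tag{1.1}$$
where $F:\ell_1\to Y$ and $Y$ is a real Hilbert space. Operators on $\ell_2$ are included by restriction. We assume that (1.1) has a solution $x^\dagger$ with $\|x^\dagger\|_1\le\rho$, where $\rho>0$. This solution need not be sparse. The data satisfy $\|y^\delta-y\|\le\delta$. We write $\|x\|_0$ for the number of nonzero entries of $x$, and $e_i$ for the unit vectors.

### 1.1 Related works

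For $m$ linear measurements, convex regularization admits a solution made of at most $m$ atoms. This goes back to Carathéodory's theorem and to Fisher and Jerome [6]. General versions are due to Boyer et al. [2] and to Bredies and Carioni [3]. Their proofs use the linearity of the measurements. For linear operators with infinite-dimensional data, the corresponding subject is $n$-term approximation of convex hulls. It begins with Maurey's lemma [13], and compactness of the dictionary improves the rate; see Siegel and Xu [14]. We claim no new rates for linear operators.

Second-order optimality conditions are a known source of sparsity for concave penalties. Chen, Xu and Ye [4] used them for $\ell_p$ penalties. Yin, Lou, He and Xin [16] showed that local minimizers of $\ell_1-\ell_2$ problems use linearly independent columns. Pieper and Petrosyan [12] proved finite support for a linear problem on measures with infinite-dimensional data. The closest idea to our width term is in Friedland's work on sparsification in convex geometry [7], where second-order optimality is combined with low-rank approximation. Recovery by $\mathcal R_\eta$ under restricted isometry conditions is studied in [17].

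For nonlinear $F$, the Hessian of the data term contains a part that may have full rank even when there are only two measurements. Counting dimensions therefore does not suffice. To our knowledge, neither the bounds for this part given below nor the corresponding lower bounds were known.

### 1.2 Contribution and organization

We split the unknown into $k$ summands. For $u=(u_1,\dots,u_k)\in(\ell_1)^k$, put $\Sigma u=u_1+\dots+u_k$ and
$$\mathcal J(u)=\Phi(\Sigma u)+\alpha\mathcal R(u),\qquad \Phi(x)=\tfrac12\|F(x)-y^\delta\|^2,\qquad \mathcal R(u)=k\sum_{g=1}^k\mathcal R_\eta(u_g),\tag{1.2}$$
where $\alpha>0$. The regularized solution is $x=\Sigma u$. For $k=1$, this is the functional of [11] with quadratic data term. For $\eta=0$ the splitting has no effect, since the minimum of $\mathcal R(u)$ subject to $\Sigma u=x$ is $\|x\|_1^2$. For $\eta>0$ it multiplies the concavity by $k$. We show that only a limited number of summands can have more than one nonzero entry, in analogy with the Shapley–Folkman lemma [15].

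We measure the nonlinearity by the constants $\gamma$ and $K$ in Assumption 2.2, and the ill-posedness by the Kolmogorov widths $d_m$ of the columns of $F'$. For continuously differentiable, weakly closed $F$ satisfying that assumption, we prove the following.

1. Every local minimizer of (1.2) has fewer than $k+4m$ nonzero entries, provided that $\alpha\eta k$ exceeds an explicit threshold (Theorem 3.3). The nonlinearity enters this threshold with the factor $\sqrt m$. The number of unknowns does not enter.

2. For $m$ equations with $\gamma=0$ and $0<\varepsilon\le1$, there is an exact solution of norm at most $(1+\varepsilon)\rho$ with at most
$$m+\min\{47G\sqrt m,\ 72G^2\log^2(4+3m/G^2)\},\qquad G=K\rho/\varepsilon,$$
nonzero entries (Theorem 3.6). The functional (1.2) itself gives $4m+11G\sqrt m$. An auxiliary logarithmic penalty gives the leading term $m$.

3. For noisy data, $0<\eta<1$ and suitable $\alpha$ and $k$, the global minimizers have residual $O(\delta)$, norm $O(\rho)$ and $O(N_\delta)$ nonzero entries, where
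$$N_\delta=\min_{m\ge1}\Big\{m+\frac{\rho^2d_m^2}{\delta^2}+\Gamma\sqrt m\Big\},\qquad \Gamma=\frac{\gamma\rho^2}{\delta}+K\rho.\tag{1.3}$$
Under a weak tangential cone condition, so do all local minimizers (Theorem 3.7).

4. The factor $\sqrt m$ is necessary. For large $m$ and $G$, with $G$ at most polynomial in $m$, the excess in item 2 can be as large as a constant times $\min\{G^2,G\sqrt m\}$. For polynomially decaying widths and $\gamma>0$, the exponent of $\delta$ in (1.3) is optimal in the worst case (Theorems 4.1 and 4.2).

Section 2 gives the assumptions and basic estimates. Sections 3 and 4 prove the upper and lower bounds. Section 5 presents an algorithm that attains the bounds of item 3 under the cone condition and additional smoothness.

## 2 Properties of the regularization problem

### 2.1 Assumptions

The first assumption is in force throughout.

**Assumption 2.1.** $F:\ell_1\to Y$ is continuously Fréchet differentiable and weakly closed in the following sense. If $x^n$ is bounded in $\ell_1$, converges componentwise to $x$, and $F(x^n)\rightharpoonup z$, then $F(x)=z$.

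**Assumption 2.2 (Nonlinearity).** There are $\gamma,K\ge0$ such that each point under consideration has a neighbourhood in which
$$\|(F'(x)-F'(\tilde x))^*\omega\|_\infty\le\big(\gamma\|\omega\|+K\|F'(x)^*\omega\|_\infty\big)\|x-\tilde x\|_1\quad\text{for all }\omega\in Y.\tag{2.1}$$

For $K=0$, this says that $F'$ is Lipschitz on $\ell_1$, which is weaker than being Lipschitz on $\ell_2$. For $\gamma=0$, the condition is invariant under linear changes of coordinates in $Y$, so $K$ does not depend on the conditioning of the equations. It then follows from the range invariance condition $F'(\tilde x)=F'(x)R$, $\|R-I\|_{\ell_1\to\ell_1}\le K\|x-\tilde x\|_1$, familiar from regularization theory [8]. It also holds with $\gamma=0$ and $K=\gamma_0/c$ if $F'$ is $\gamma_0$-Lipschitz and $\|F'(x)^*\omega\|_\infty\ge c\|\omega\|$.

For example, let $F(x)=A\exp_*(x)$, where $\exp_*$ is the convolution exponential and $A:\ell_2\to Y$ is any bounded linear operator. Here $R$ is convolution with $\exp_*(\tilde x-x)$. Hence (2.1) holds with $\gamma=0$ and $K=2$ whenever $\|x-\tilde x\|_1\le1$.

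**Definition 2.3.** For $m\ge1$, the width of the columns of $F'(x)$ is
$$d_m(x)=\inf_{W}\ \sup_i\ \operatorname{dist}(F'(x)e_i,W),$$
where $W$ ranges over the subspaces of $Y$ of dimension at most $m$.

**Example 2.4 (Failure of $\ell_1$).** For any $K>0$ and $n\in\mathbb N$, let
$$F(x)=\Big(\sum_{i\le n}x_i,\ \ x_{n+1}-\frac K2\sum_{i\le n}\Big(x_i-\frac\rho n\Big)^2\Big),\qquad y=(\rho,0).$$
Entry $n+1$ of $F'(x)^*\omega$ is $\omega_2$, so (2.1) holds with $\gamma=0$. Every solution satisfies $x_{n+1}\ge0$ and $\|x\|_1\ge\rho+x_{n+1}$. The unique $\ell_1$-minimal solution is therefore $\frac\rho n(e_1+\dots+e_n)$. Thus two almost linear equations can have an $\ell_1$-minimal solution with arbitrarily large support.

The next assumption is a weak tangential cone condition; compare [9]. We use it only to exclude local minimizers with a large value of $\mathcal J$, and in the algorithm.

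**Assumption 2.5 (Cone condition).** There is $\kappa\ge1$ such that, for all $x\in\ell_1$,
$$\langle F'(x)(x-x^\dagger),F(x)-y\rangle\ge\kappa^{-1}\|F(x)-y\|^2,\qquad\|F'(x)(x-x^\dagger)\|\le\kappa\|F(x)-y\|.$$

The usual condition $\|F(x)-y-F'(x)(x-x^\dagger)\|\le c\|F(x)-y\|$ with $c<1$ implies this with $\kappa=1/(1-c)$.

### 2.2 Existence and a priori bounds

Given $u$, we write
$$x=\Sigma u,\quad r=F(x)-y^\delta,\quad \xi=F'(x)^*r,\quad S=\sum_g\|u_g\|_1,\quad |u|^2=\sum_g\|u_g\|_2^2.$$
For $h\in\ell_1$, put $\bar h=(h/k,\dots,h/k)$. We have $\mathcal R_\eta(x)=\sum_{i,j}(1-\eta\delta_{ij})|x_i||x_j|$, and all coefficients lie in $[0,1]$. It follows that
$$\|x\|_1\le S,\qquad(1-\eta)S^2\le(1-\eta)k\sum_g\|u_g\|_1^2\le\mathcal R(u),\tag{2.2}$$
$$\mathcal R(u+\bar h)\le\mathcal R(u)+2S\|h\|_1+\|h\|_1^2.\tag{2.3}$$

**Lemma 2.6.** *For $0<\eta\le1$, every local minimizer of $\mathcal J$ satisfies $\|\xi\|_\infty\le2\alpha S$. For $0<\eta<1$, a global minimizer exists and satisfies $\mathcal J(u)\le\delta^2/2+\alpha\rho^2$.*

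**Proof.** For the first claim, use (2.3) with $h=\pm te_i$ and let $t\downarrow0$.

For $\eta<1$, a minimizing sequence is bounded by (2.2). Along a subsequence it converges componentwise and its residuals converge weakly. By Assumption 2.1 and Fatou's lemma, the limit is a minimizer. Finally, (2.3) with $u=0$ gives $\mathcal R(\bar x^\dagger)\le\rho^2$. ∎

For $0<\eta<1$ we fix the constants
$$C_0=4\kappa\Big(\kappa^3+\frac1{1-\eta}\Big),\qquad C_1=\Big(\frac{C_0}{1-\eta}\Big)^{1/2}.$$
When Assumption 2.5 is not imposed, we put $\kappa=1$ in these formulas.

**Lemma 2.7.** *Let Assumption 2.5 hold, $0<\eta<1$, $\delta>0$ and $\alpha=\delta^2/\rho^2$. For any $u$ and $0\le t\le1$, the point $w=(1-t)u+t\bar x^\dagger$ satisfies*
$$\Phi(x)+\langle\xi,\Sigma(w-u)\rangle+\alpha\mathcal R(w)\le\mathcal J(u)-\frac t{2\kappa}\Big(\mathcal J(u)-\frac{C_0\delta^2}2\Big).\tag{2.4}$$
*In particular, every local minimizer has $\mathcal J(u)\le C_0\delta^2/2$.*

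**Proof.** By (2.2), $2S\rho\le\mathcal R(u)+\rho^2/(1-\eta)$. Hence (2.3) gives
$$\mathcal R(w)\le(1-t)^2\mathcal R(u)+2t(1-t)S\rho+t^2\rho^2\le(1-t)\mathcal R(u)+\frac{t\rho^2}{1-\eta}.$$
Put $E=\|F(x)-y\|$, so that $\Phi(x)\le E^2+\delta^2$. By Assumption 2.5,
$$\langle\xi,x-x^\dagger\rangle\ge\frac{E^2}\kappa-\kappa\delta E\ge\frac{E^2}{2\kappa}-\frac{\kappa^3\delta^2}2\ge\frac{\Phi(x)}{2\kappa}-\kappa^3\delta^2.$$
These two estimates give (2.4). Its left side is $\mathcal J(w)+o(t)$ as $t\downarrow0$, which proves the last claim. ∎

## 3 Sparsity of the regularized solutions

### 3.1 Local minimizers

A bound on the curvature in each single direction would lose a factor $m$. The next lemma gains a square root by averaging over a subspace.

**Lemma 3.1.** *Let $\psi$ be a real function whose derivative is $M$-Lipschitz near $x\in\ell_1$. Let $B:\mathbb R^n\to\ell_1$ be linear, and let $V\subset\mathbb R^n$ be a subspace of dimension $j\ge1$. Denote by $\mathbb E_t$ the mean over the Euclidean sphere $\{z\in V:|z|=t\}$. For small $t$,*
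$$\mathbb E_t\,\psi(x+Bz)-\psi(x)\le\frac{Mt^2}{2\sqrt j}\sum_{l=1}^n\|Be_l\|_1^2.\tag{3.1}$$

**Proof.** Put $b_l=\|Be_l\|_1$, and let $\phi_\sigma$ be a mollification of $z\mapsto\psi(x+Bz)$ on $\mathbb R^n$. On a fixed neighbourhood of $0$, the Lipschitz condition gives $|\partial_i\partial_l\phi_\sigma|\le Mb_ib_l$. So the Hessian of $\phi_\sigma$ has Hilbert–Schmidt norm at most $M|b|^2$.

The orthogonal projection $P_V$ has Hilbert–Schmidt norm $\sqrt j$. The Laplacian along $V$ therefore satisfies
$$\Delta_V\phi_\sigma=\operatorname{tr}(P_V\nabla^2\phi_\sigma)\le\sqrt j\,M|b|^2.$$
Thus $\phi_\sigma(z)-M|b|^2|z|^2/(2\sqrt j)$ is superharmonic on $V$ near $0$. Apply the mean value inequality and let $\sigma\to0$. ∎

Let $T(u)$ be the space of finitely supported $v=(v_1,\dots,v_k)$ such that, for every $g$,
$$\operatorname{supp}v_g\subset\operatorname{supp}u_g,\qquad\sum_i\operatorname{sgn}(u_{g,i})\,v_{g,i}=0.$$
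A move in such a direction preserves every $\|u_g\|_1$ until an entry changes sign.

**Lemma 3.2.** *Let Assumption 2.2 hold at $x=\Sigma u$, and put $M=\gamma\|r\|+K\|\xi\|_\infty$. Suppose that, on every finite-dimensional subspace of $T(u)$,*
$$\Phi(x+\Sigma v)+\Phi(x-\Sigma v)-2\Phi(x)\ge2\lambda|v|^2+o(|v|^2)\qquad(v\to0).\tag{3.2}$$
*If $m\ge1$ and $\lambda>2(d_m(x)^2+M\sqrt m)$, then $\sum_g\|u_g\|_0<k+4m$.*

**Proof.** Choose $d>d_m(x)$ and $M'>M$ with $\lambda>2(d^2+M'\sqrt m)$. Choose $W\subset Y$ with $\dim W\le m$ and $\operatorname{dist}(F'(x)e_i,W)\le d$ for all $i$.

Suppose that $\sum_g\|u_g\|_0\ge k+4m$. Pairing nonzero entries within each summand leaves at most $k$ entries unpaired. So we can select $2m$ disjoint pairs. If pair $l$ consists of the entries $i,j$ of $u_g$, let $v^l\in T(u)$ have $g$th summand
$$\operatorname{sgn}(u_{g,i})e_i-\operatorname{sgn}(u_{g,j})e_j$$
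and all other summands zero. For $z\in\mathbb R^{2m}$, put $v=\sum_lz_lv^l$ and $Bz=\Sigma v$. Then $|v|^2=2|z|^2$ and $\|Be_l\|_1=2$.

The map $P_WF'(x)B$ has rank at most $m$, so its kernel contains a subspace $V$ of dimension $m$. With $\psi=\langle r,F(\cdot)\rangle$, we have
$$\Phi(x+Bz)-\Phi(x)=\psi(x+Bz)-\psi(x)+\tfrac12\|F'(x)Bz\|^2+o(|z|^2).\tag{3.3}$$

On $V$, the map $F'(x)B$ equals $(I-P_W)F'(x)B$, whose $2m$ columns have norm at most $2d$. Hence
$$\mathbb E_t\,\tfrac12\|F'(x)Bz\|^2\le\frac{t^2}{2m}\cdot2m\cdot4d^2=4d^2t^2.$$
By (2.1) and the continuity of $F'$, the derivative of $\psi$ is $M'$-Lipschitz near $x$. Lemma 3.1 gives
$$\mathbb E_t\,\psi(x+Bz)-\psi(x)\le4M'\sqrt m\,t^2.$$

By (3.2) and the symmetry of the sphere, the mean of the left side of (3.3) is at least $2\lambda t^2+o(t^2)$. Therefore $\lambda\le2(d^2+M'\sqrt m)$, a contradiction. ∎

**Theorem 3.3 (Sparsity).** *Let $0<\eta\le1$, $\alpha>0$ and $k,m\ge1$. Let $u$ be a local minimizer of (1.2), and let Assumption 2.2 hold at $x=\Sigma u$. If*
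$$\alpha\eta k>2d_m(x)^2+2\sqrt m\,\big(\gamma\|r\|+2\alpha KS\big),\tag{3.4}$$
*then $\|x\|_0\le\sum_g\|u_g\|_0<k+4m$.*

**Proof.** For small $v$ in a finite-dimensional subspace of $T(u)$,
$$\mathcal R(u+v)+\mathcal R(u-v)-2\mathcal R(u)=-2\eta k|v|^2.$$
Local minimality therefore gives (3.2) with $\lambda=\alpha\eta k$. Apply Lemmas 2.6 and 3.2. ∎

For instance, take $k=1$ and exact data in Example 2.4. If $4\sqrt2K\rho<\eta\sqrt{1-\eta}$, every global minimizer has at most $8$ nonzero entries, for all $n$ and $\alpha$.

**Remark 3.4.** The factor $\sqrt m$ arises because (2.1) measures distances in $\ell_1$. If $F'$ is $\gamma$-Lipschitz on $\ell_2$ near $x$, then (3.4) can be replaced by $\alpha\eta k>2d_m(x)^2+\gamma\|r\|$. Indeed, $\mathbb E_t\|Bz\|_2^2\le4t^2$, so the mean of the $\psi$-term in (3.3) is at most $2\gamma\|r\|t^2$. The $\ell_2$ constant may, however, grow with the number of unknowns while the $\ell_1$ constant stays bounded.

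**Remark 3.5.** Li and Ding [11] ask whether minimizers are sparse when the data term is $\frac1q\|F(x)-y^\delta\|^q$ with $q\ne2$. For $k=1$ and $F$ locally Lipschitz on $\ell_2$, the answer is yes for all $q\ge1$. Move $n$ nonzero entries towards zero at unit speed. The term $\alpha\mathcal R_\eta$ decreases at rate at least $2\alpha(n-1)\|x\|_1$. The data term increases at rate at most $C\sqrt n$, with $C$ independent of $n$. So $n$ is bounded.

### 3.2 The case of finitely many equations

**Theorem 3.6 (Nonlinear representer theorem).** *Let $Y=\mathbb R^m$ and $0<\varepsilon\le1$. Let Assumption 2.2 hold with $\gamma=0$ and $K>0$ at all points of norm at most $(1+\varepsilon)\rho$. Put $G=K\rho/\varepsilon$. Then (1.1) has a solution $x$ with $\|x\|_1\le(1+\varepsilon)\rho$ and*
$$\|x\|_0\le m+\min\Big\{47G\sqrt m,\ \ 72G^2\log^2\Big(4+\frac{3m}{G^2}\Big)\Big\}.\tag{3.5}$$

**Proof.** We use exact data, $y^\delta=y$ and $\delta=0$.

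*Step 1: there is such a solution with $\|x\|_0\le4m+11G\sqrt m$.* Choose $1-\eta=(1+\varepsilon)^{-2}$ and $k=\lfloor11G\sqrt m\rfloor+1$. Let $u$ be a global minimizer of (1.2). Lemma 2.6 and (2.2) give $\Phi(x)\le\alpha\rho^2$ and $S\le(1+\varepsilon)\rho$. Moreover $d_m(x)=0$, and
$$\frac{4KS\sqrt m}{\eta}\le\frac{4(1+\varepsilon)^3}{2+\varepsilon}\,G\sqrt m\le\frac{32}3G\sqrt m<k.$$
By Theorem 3.3, $\|x\|_0\le4m+11G\sqrt m$.

Now let $\alpha\to0$ along a sequence for which $x$ converges componentwise. By Assumption 2.1 the limit solves (1.1). By Fatou's lemma it inherits the bounds on the norm and the support.

*Step 2: if an integer $j\ge1$ satisfies*
$$\sqrt j>6G\log(4+3m/j),\tag{3.6}$$
*there is such a solution with $\|x\|_0\le m+2(j-1)$.* Put
$$a=\frac\rho{m+j},\qquad b=\frac{3\rho}j,\qquad\theta=\frac{\varepsilon}{2\log(4+3m/j)}.$$
Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(t)=1-\theta\log(1+\min\{t,b\}/a)$. Then $1-\varepsilon/2\le\varphi'\le1$, and $\varphi''(t)=-\theta/(t+a)$ on $(0,b)$.

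As in Lemma 2.6, the functional $\Phi(x)+\alpha\sum_i\varphi(|x_i|)$ has a minimizer $x$. It satisfies
$$\Phi(x)\le\alpha\rho,\qquad\|x\|_1\le\frac\rho{1-\varepsilon/2}\le(1+\varepsilon)\rho\le2\rho,\qquad\|\xi\|_\infty\le\alpha.$$

Fewer than $j$ entries have $|x_i|\ge b$. If $\|x\|_0\ge m+2j-1$, there are thus $m+j$ indices $i_l$ with $0<|x_{i_l}|<b$. Define $B:\mathbb R^{m+j}\to\ell_1$ by
$$Be_l=(|x_{i_l}|+a)^{1/2}e_{i_l}.$$
Then $\sum_l\|Be_l\|_1^2\le3\rho$. Choose $V\subset\ker F'(x)B$ of dimension $j$.

On the sphere of radius $t$ in $V$, the mean increment of the penalty term is $-\alpha\theta t^2/2+o(t^2)$. By (3.3) and Lemma 3.1, the mean increment of $\Phi$ is at most $3\alpha K\rho t^2/(2\sqrt j)+o(t^2)$. Minimality forces $\theta\le3K\rho/\sqrt j$, which contradicts (3.6). Hence $\|x\|_0\le m+2(j-1)$. Let $\alpha\to0$ as in Step 1.

*Step 3: proof of (3.5).* Let $j_0+1$ be the least positive integer satisfying (3.6). Step 2 gives a solution with at most $m+2j_0$ nonzero entries. We may assume $j_0\ge1$, so that
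$$\sqrt{j_0}\le6G\log(4+3m/j_0).$$
Distinguishing $j_0\ge G^2$ from $j_0<G^2$, we obtain $j_0\le36G^2\log^2(4+3m/G^2)$. This is the second bound in (3.5).

For the first bound, use $\log(4+3s)\le2\sqrt s$ for $s\ge1$. If $j_0\le m$, it gives $j_0\le12G\sqrt m$. If $j_0>m$, then (3.6) fails at $j=m$, so $\sqrt m\le12G$. In that case Step 1 gives at most $4m+11G\sqrt m\le m+47G\sqrt m$ nonzero entries. ∎

Example 2.4 shows that $\varepsilon=0$ is impossible. A Lipschitz derivative alone is not enough either, since the equation $\|x-x^\dagger\|_2^2=0$ has no solution other than $x^\dagger$. For approximate solutions, a Lipschitz derivative does suffice, as we show next.

### 3.3 The ill-posed case

**Theorem 3.7.** *Let $0<\eta<1$, $\delta>0$ and $\alpha=\delta^2/\rho^2$. Suppose that Assumption 2.2 and the bounds $d_m(x)\le d_m<\infty$, $m\ge1$, hold whenever $\|x\|_1\le C_1\rho$. Define $N_\delta$ by (1.3), and let $k\ge12C_1N_\delta/\eta$. Then every local minimizer with $\mathcal J(u)\le C_0\delta^2$ satisfies*
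$$\|F(x)-y^\delta\|\le\sqrt{2C_0}\,\delta,\qquad\|x\|_1\le C_1\rho,\qquad\|x\|_0<2k.\tag{3.7}$$
*This includes every global minimizer. Under Assumption 2.5, it includes every local minimizer.*

**Proof.** The bound on $\mathcal J(u)$ and (2.2) give $\|r\|\le\sqrt{2C_0}\,\delta$ and $S\le C_1\rho$. For the support we use only the following three properties:
$$\mathcal J(u)\le C_0\delta^2,\qquad\|\xi\|_\infty\le\alpha(2S+\rho),\qquad\text{(3.2) holds with }\lambda=\alpha\eta k/2.\tag{3.8}$$
The last two follow from Lemma 2.6 and the proof of Theorem 3.3.

The first two properties give
$$M=\gamma\|r\|+K\|\xi\|_\infty\le3C_1(\gamma\delta+K\alpha\rho)=3C_1\alpha\Gamma.$$
Let $m$ attain the minimum in (1.3). Then
$$2(d_m^2+M\sqrt m)<6C_1\alpha N_\delta\le\alpha\eta k/2.$$
Lemma 3.2 gives $\|x\|_0<k+4m\le k+4N_\delta\le2k$. The last two assertions follow from Lemmas 2.6 and 2.7. ∎

The first two bounds in (3.7) are of the same order as the standard bounds for $\ell_1$ regularization. Any conditional stability estimate on the $\ell_1$-ball of radius $C_1\rho$ turns them into an error estimate.

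These two bounds hold for every $k$, so $\gamma$, $K$ and $d_m$ need not be known. One can try $k=1,2,4,\dots$ and stop as soon as $\|x\|_0<2k$. The result has $O(N_\delta)$ nonzero entries.

**Corollary 3.8.** *In Theorem 3.7, fix $\rho,\gamma,K,\eta,\kappa$. Let $d_m=O(m^{-\beta})$ with $\beta>0$, and take $k=\lceil12C_1N_\delta/\eta\rceil$. As $\delta\to0$,*
$$\|x\|_0=O(\delta^{-\nu}),\qquad\nu=\frac{2+4\beta}{1+4\beta}.$$
*If $\gamma=0$, then $\|x\|_0=O(\delta^{-2/(1+2\beta)})$.*

**Proof.** In (1.3), take $m=\lceil\delta^{-2/(1+4\beta)}\rceil$ for the first claim and $m=\lceil\delta^{-2/(1+2\beta)}\rceil$ for the second. ∎

Under range invariance, the exponent is thus the same as for linear operators. Under a Lipschitz condition alone it is strictly larger, and Theorem 4.2 shows that this loss cannot be avoided.

## 4 Optimality of the sparsity bounds

Both lower bounds use DeVore's matrices [5]. Let $p$ be a prime, let $1\le D<p$, and put $n=p^{D+1}$ and $\mu=D/p$. The columns of $U\in\mathbb R^{p^2\times n}$ are $p^{-1/2}$ times the indicator vectors of the graphs of the polynomials of degree at most $D$ over $\mathbb F_p$.

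Each column has norm $1$ and entry sum $\sqrt p$. Two distinct polynomials agree at no more than $D$ points. Hence the matrix
$$Z=\mu^{-1}(I-U^TU)$$
has all its entries in $[-1,0]$. On $\ker U$, however, its quadratic form equals $\mu^{-1}\|h\|_2^2$. In this way, $p^2$ linear equations amplify a bounded nonlinearity by a factor of order $p$.

The operators below are quadratic polynomials in finitely many entries of $x$, so they satisfy Assumption 2.1. Other entries only increase the norm and the support, and we ignore them.

### 4.1 The case of finitely many equations

**Theorem 4.1.** *For every $a\ge1$ there are $c_a,C_a>0$ with the following property. Let $K,\rho>0$, $0<\varepsilon\le1$ and $G=K\rho/\varepsilon$. Suppose that $m\ge C_a$ and $C_a\le G\le m^a$. Then there are a quadratic $F:\ell_1\to\mathbb R^m$, satisfying (2.1) everywhere with $\gamma=0$, and $x^\dagger$ with $\|x^\dagger\|_1=\rho$, such that*
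$$F(x)=F(x^\dagger),\quad\|x\|_1\le(1+\varepsilon)\rho\quad\Longrightarrow\quad\|x\|_0\ge m+c_a\min\{G^2,G\sqrt m\}.$$

**Proof.** Put $D=\lceil2a\rceil+1$ and $P=\min\{G/(64D),\sqrt m/2\}$. For large $C_a$, Bertrand's postulate gives a prime $p\in[P/2,P]$. Since $D\ge3$ and $D/2>a$, enlarging $C_a$ ensures that
$$p>D,\qquad p^2+2\le m,\qquad p^D\ge G.$$

Write $x=(v,w,z)\in\mathbb R^n\times\mathbb R\times\mathbb R^{m-p^2-1}$. Let $v^\dagger$ have all entries $\rho/(2n)$, let $w^\dagger=0$, and let $z^\dagger$ have positive entries with sum $\rho/2$. With $h=v-v^\dagger$, define
$$F(x)=\Big(Uh,\ \ w-\frac K2\langle h,Zh\rangle,\ \ z-z^\dagger\Big).$$
Let $\omega_0$ be the middle component of $\omega$. The left side of (2.1) is at most $K|\omega_0|\|x-\tilde x\|_1$, and $\omega_0$ is the $w$-entry of $F'(x)^*\omega$. So (2.1) holds with $\gamma=0$.

Suppose that $F(x)=0$ and $\|x\|_1\le(1+\varepsilon)\rho$, and put $s=\|v\|_0$. Summing the entries of $Uh=0$ gives $\sum_iv_i=\rho/2$. Since $z=z^\dagger$, we get $\|x\|_1\ge\rho+w$. By the Cauchy–Schwarz inequality,
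$$\varepsilon\rho\ge w=\frac K{2\mu}\|h\|_2^2=\frac K{2\mu}\Big(\|v\|_2^2-\frac{\rho^2}{4n}\Big)\ge\frac{K\rho^2}{8\mu}\Big(\frac1s-\frac1n\Big).$$
As $n\ge Gp$, this gives $1/s\le(1+8D)/(Gp)$. Hence $s\ge Gp/(16D)\ge4p^2$, and
$$\|x\|_0\ge s+m-p^2-1\ge m+\frac s2\ge m+\frac{GP}{64D}.$$
The definition of $P$ completes the proof. ∎

In this range, the excess in (3.5) is therefore optimal up to a constant for $G\ge\sqrt m$. For $G\le\sqrt m$ it is optimal up to the squared logarithm.

### 4.2 The ill-posed case

**Theorem 4.2.** *Let $\beta>0$ and $\tau\ge1$, and let $\nu$ be as in Corollary 3.8. There is $c>0$ such that the following holds for all sufficiently small $\delta$. There are a quadratic $F$ and $x^\dagger$ with $\|x^\dagger\|_1=1$ such that:*

1. *Assumption 2.2 holds everywhere with $\gamma=1$ and $K=0$, and Assumption 2.5 holds with $\kappa=2$;*
2. *$d_m(x)\le m^{-\beta}$ for all $x$ and all $m\ge1$;*
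3. *every $x$ with $\|F(x)-F(x^\dagger)\|\le\tau\delta$ has $\|x\|_0\ge c\,\delta^{-\nu}$.*

**Proof.** Put $D=\lceil1+4\beta\rceil$ and $P=\delta^{-1/(1+4\beta)}$, and choose a prime $p\in[P,2P]$. For small $\delta$ we have $p>D$. Also $n=p^{D+1}\ge\delta^{-\nu}$.

Let $\mathbf 1\in\mathbb R^n$ be the vector of ones. Put $x^\dagger=\mathbf 1/n$, $h=x-x^\dagger$ and $d=p^{-2\beta}$, and define
$$F(x)=\Big(dUh,\ \ \tfrac12\langle\mathbf 1,h\rangle^2+\tfrac12\langle h,Zh\rangle\Big)\in\mathbb R^{p^2}\times\mathbb R.$$

The Hessian of the last component has entries in $[0,1]$, so (2.1) holds with $\gamma=1$ and $K=0$. If $F(x)=(F_1,F_2)$, then $F'(x)h=(F_1,2F_2)$. This gives Assumption 2.5 with $\kappa=2$ and proves item 1.

For $m\le p^2$, take $W$ to be the last coordinate axis. Then $d_m(x)\le d\le m^{-\beta}$. For $m>p^2$ we have $d_m(x)=0$. This proves item 2.

Now let $\|F(x)\|\le\tau\delta$ and $s=\|x\|_0$. We may assume $s\le n/2$. The definition of $Z$ gives
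$$\langle\mathbf 1,h\rangle^2+\frac{\|h\|_2^2}\mu\le2\tau\delta+\frac{\tau^2\delta^2}{\mu d^2}.$$
The entries of $h$ outside the support of $x$ sum to at most $-1/2$. Hence
$$\frac14\le\big(|\langle\mathbf 1,h\rangle|+\sqrt s\,\|h\|_2\big)^2\le(1+\mu s)\Big(\langle\mathbf 1,h\rangle^2+\frac{\|h\|_2^2}\mu\Big).$$
Combining the two estimates, we obtain
$$s+\frac1\mu\ge\frac1{4\,(2\tau\delta\mu+\tau^2\delta^2/d^2)}.$$
Both $\delta\mu$ and $\delta^2/d^2$ are $O(\delta^\nu)$, while $1/\mu\le2P=2\delta^{1-\nu}$. This proves item 3. ∎

The operator depends on $\delta$, so this is a worst-case bound over the class. It applies to every reconstruction with residual $O(\delta)$, whatever its norm and however it was obtained.

## 5 Computational approach

### 5.1 Half variation algorithm with pruning

In this section, $F$ is defined on $\ell_2$. We assume that $\nabla\Phi$ and $\nabla^2\Phi$ are Lipschitz on $\ell_2$, with constants $L,H>0$. Let $0<\eta<1$ and $\alpha=\delta^2/\rho^2$, and put
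$$\Lambda=\frac L2+\alpha,\qquad Q=\frac{4\Lambda}{\alpha(1-\eta)},\qquad t_0=\frac{\alpha\eta}{2H\sqrt k}.$$

Let $\mathbb H_s$ be the proximal map of $s\|\cdot\|_1^2$ [1], called the half variation map in [10, 11]. Its value $z$ is the soft thresholding of its argument at level $2s\|z\|_1$. In particular, $z$ is finitely supported.

The half variation step alone may converge to a dense saddle point. We therefore add a step along directions of negative curvature.

**Algorithm 1.** Start from $u=0$.

1. *Pruning.* Repeat the following while some $v\in T(u)$ with $|v|=1$ satisfies $\langle\nabla^2\Phi(x)\Sigma v,\Sigma v\rangle<\alpha\eta k$. Choose the sign of $v$ so that the derivative of $\mathcal J$ along $v$ is nonpositive. Replace $u$ by $u+tv$, where $t$ is the smaller of $t_0$ and the first time at which a nonzero entry vanishes.
2. *Half variation.* For $g=1,\dots,k$, compute
$$u_g^+=\mathbb H_{\alpha/L}\Big(u_g+\frac{2\alpha\eta}Lu_g-\frac1{kL}\nabla\Phi(x)\Big).$$
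3. *Stopping.* If $\mathcal J(u)-\mathcal J(u^+)<\delta^2/(16Q)$, return $x=\Sigma u$. Otherwise replace $u$ by $u^+$ and go to Step 1.

All iterates are finitely supported, so the test in Step 1 is a finite symmetric eigenvalue problem.

### 5.2 Convergence analysis

**Theorem 5.1.** *Suppose that the hypotheses of Theorem 3.7, Assumption 2.5 and the smoothness assumptions of Section 5.1 hold. Then Algorithm 1 terminates, and its output satisfies (3.7). It performs at most*
$$C(\kappa,\eta)\,(1+L/\alpha)\log\big(2+\Phi(0)/\delta^2\big)$$
*half variation steps. Apart from at most $16H^2\Phi(0)/(\alpha\eta)^3$ exceptions, every pruning step deletes an entry of $u$.*

**Proof.** *Pruning steps.* Such a step preserves every $\|u_g\|_1$, and $\|\Sigma v\|_2\le\sqrt k$. Hence, along the step,
$$\frac{d^2}{dt^2}\mathcal J(u+tv)\le\alpha\eta k+Hk^{3/2}t-2\alpha\eta k\le-\frac{\alpha\eta k}2.$$
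So $\mathcal J$ does not increase. Either an entry is deleted, or $t=t_0$ and $\mathcal J$ decreases by at least $(\alpha\eta)^3/(16H^2)$. Pruning creates no new entries, so Step 1 always ends.

*Half variation steps.* Step 2 is a proximal gradient step of length $1/(kL)$, with smooth part $\Phi(\Sigma u)-\alpha\eta k|u|^2$. The descent lemma and the minimizing property of $u^+$ give, for all $w$,
$$\mathcal J(u^+)\le\Phi(x)+\langle\xi,\Sigma(w-u)\rangle+\alpha\mathcal R(w)+k\Lambda|w-u|^2.\tag{5.1}$$
The choice $w=u$ shows that $\mathcal J$ never increases. Since $\mathcal J\ge0$ and $\mathcal J(0)=\Phi(0)$, the count of exceptional pruning steps follows.

Suppose that $\mathcal J(u)\ge C_0\delta^2$. By (2.2),
$$k|u-\bar x^\dagger|^2\le2k\sum_g\|u_g\|_1^2+2\rho^2\le\frac{4\mathcal J(u)}{\alpha(1-\eta)}.$$
Insert $w=(1-t)u+t\bar x^\dagger$ with $t=1/(8\kappa Q)$ into (5.1). By (2.4),
$$\mathcal J(u^+)\le\Big(1-\frac t{4\kappa}+Qt^2\Big)\mathcal J(u)=\Big(1-\frac1{64\kappa^2Q}\Big)\mathcal J(u).$$
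As $C_0\ge4\kappa^2$, the decrease is at least $\delta^2/(16Q)$, and the algorithm does not stop. Thus $\mathcal J$ decreases geometrically until it falls below $C_0\delta^2$. After that, the stopping rule allows at most $16QC_0+1$ further half variation steps. This proves termination and the stated count.

*The output.* At termination, $\mathcal J(u)<C_0\delta^2$. Suppose that $|\xi_i|>\alpha(2S+\rho)$ for some $i$. Insert $w=u+\bar h$ with $h=-t\operatorname{sgn}(\xi_i)e_i$ into (5.1). By (2.3),
$$\mathcal J(u^+)\le\mathcal J(u)-\alpha\rho t+2\Lambda t^2.$$
For $t=\alpha\rho/(4\Lambda)$, the decrease is at least $\alpha\delta^2/(8\Lambda)\ge\delta^2/(2Q)$. This contradicts the stopping rule. Hence $\|\xi\|_\infty\le\alpha(2S+\rho)$.

Finally, no pruning direction exists at the returned point, so (3.2) holds with $\lambda=\alpha\eta k/2$. All three properties in (3.8) are satisfied, and the proof of Theorem 3.7 gives (3.7). ∎

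## 6 Conclusion

Under condition (2.1), the concave term in $\ell_1^2-\eta\ell_2^2$, combined with a splitting of the unknown, gives bounds on the support that do not depend on the number of unknowns. No such bound holds for $\ell_1$-minimal solutions of nonlinear equations. The cost of the nonlinearity grows at most like the square root of the number of effective measurements, and this growth is attained in the ranges covered by Section 4.

The lower bounds concern the worst case over a class, so particular operators may admit sparser solutions. The logarithmic gap between Theorems 3.6 and 4.1 for $G$ much smaller than $\sqrt m$ remains open. Algorithm 1 has not been tested numerically.

## References

[1] A. Beck, *First-Order Methods in Optimization*, SIAM, 2017.

[2] C. Boyer, A. Chambolle, Y. De Castro, V. Duval, F. de Gournay and P. Weiss, On representer theorems and convex regularization, *SIAM J. Optim.* 29 (2019).

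[3] K. Bredies and M. Carioni, Sparsity of solutions for variational inverse problems with finite-dimensional data, *Calc. Var. Partial Differential Equations* 59 (2020).

[4] X. Chen, F. Xu and Y. Ye, Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization, *SIAM J. Sci. Comput.* 32 (2010).

[5] R. A. DeVore, Deterministic constructions of compressed sensing matrices, *J. Complexity* 23 (2007).

[6] S. D. Fisher and J. W. Jerome, Spline solutions to $L^1$ extremal problems in one and several variables, *J. Approx. Theory* 13 (1975).

[7] O. Friedland, Variational sparsification, functional Helly theorems, and distance to the cube, arXiv:2610.36917.

[8] B. Kaltenbacher, A. Neubauer and O. Scherzer, *Iterative Regularization Methods for Nonlinear Ill-Posed Problems*, de Gruyter, 2008.

[9] S. Kindermann, Convergence of the gradient method for ill-posed problems, *Inverse Probl. Imaging* 11 (2017).

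[10] L. Li and L. Ding, $\ell_1^2-\eta\ell_2^2$ regularization for sparse recovery, arXiv:2506.11372.

[11] L. Li and L. Ding, $\ell_1^2-\eta\ell_2^2$ sparsity regularization for nonlinear ill-posed problems, arXiv:2508.16163.

[12] K. Pieper and A. Petrosyan, Nonconvex penalization for sparse neural networks, arXiv:2004.11515.

[13] G. Pisier, Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[14] J. W. Siegel and J. Xu, Optimal convergence rates for the orthogonal greedy algorithm, *IEEE Trans. Inform. Theory* 68 (2022).

[15] R. M. Starr, Quasi-equilibria in markets with non-convex preferences, *Econometrica* 37 (1969).

[16] P. Yin, Y. Lou, Q. He and J. Xin, Minimization of $\ell_{1-2}$ for compressed sensing, *SIAM J. Sci. Comput.* 37 (2015).

[17] L. Yu and N.-J. Huang, Sparse recovery via $\ell_1^2-\eta\ell_2^2$ minimization, arXiv:2606.05674.
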